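# When Does Satisficing Lead to Cooperation in Mutual Interests Games?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pazgal [1995] states that satisficing players with high initial aspirations settle, with probability close to one, on the Pareto dominant outcome of any mutual interests game, whatever the tremble probability $\varepsilon\in(0,1)$. We show that the statement is false in this generality. We give a short proof of it under one added assumption: each player either has two actions or has a "risk ratio" of at most $1/\varepsilon$. The bound is best possible. For every larger ratio there is a two-player game in which the probability of settling on cooperation tends to zero as initial aspirations grow.

## 1. Introduction

In a game of mutual interests (*MI*), all players rank one action profile strictly above all others. How little sophistication do they need in order to find this profile and stay there?

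Pazgal [1995, 1997] considers players who observe only their own actions and payoffs. They satisfice in the sense of Simon [1955] and, following Gilboa and Schmeidler [1996], score each action by its cumulative payoff net of an aspiration level. A player keeps her action while its score is the highest. Otherwise she switches, and in doing so she trembles with probability $\varepsilon$. Pazgal's theorem asserts that, for every *MI* game and every $\varepsilon$, high enough initial aspirations lead to permanent cooperation with probability close to one.

Related selection results were obtained for two by two games by Kim [1999] and by Karandikar, Mookherjee, Ray and Vega-Redondo [1998], and for larger coordination games by Chasparis, Arapostathis and Shamma [2013]. The last two papers use a different rule, which compares the latest payoff with the aspiration level. We know of no other proof of Pazgal's theorem, and of no earlier correction.

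The theorem cannot be proved at its stated strength, because it is false. Consider the following stag hunt with two hares.

| | Stag | Hare 1 | Hare 2 |
|---|---|---|---|
| **Stag** | 0, 0 | −100, −1 | −100, −1 |
| **Hare 1** | −1, −100 | −1, −1 | −1, −1 |
| **Hare 2** | −1, −100 | −1, −1 | −1, −1 |

An ambitious player keeps moving between the hares. Each move may end in a tremble onto Stag, usually alone, and these accidents lower the score of Stag faster than regular use lowers the scores of the hares. We prove that with $\varepsilon=0.05$ the probability of settling on (Stag, Stag) tends to *zero* as initial aspirations grow.

The original argument fails at its Lemma 3. That lemma asserts that a countable Markov chain almost surely enters any closed set that is accessible from every state. A random walk on the nonnegative integers, biased upward and absorbed at zero, shows otherwise. (Our references to statements and proofs are to the May 1995 version. We have not compared it with the journal version.)

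We therefore prove the theorem under an added assumption. Measure a player's losses from her *MI* payoff. Her *risk ratio* is her largest loss when she uses her *MI* action, divided by her smallest loss when she does not. We assume that each player has two actions or a risk ratio of at most $1/\varepsilon$. This covers every *MI* game when $\varepsilon$ is small enough, and every $\varepsilon$ when all players have two actions. We also show that $1/\varepsilon$ cannot be replaced by any larger number.

The proof treats early and late play in the same way. Early on, a player in effect compares how often she has used each action. Long after the *MI* profile is first played, she in effect compares how much she has lost with each. In both cases she prefers the smallest entry of a ledger. Two lemmas about ledgers show first that the *MI* profile is found, and then that it is kept. No settling times need to be computed, and a one-line steering rule replaces the original schedule of action profiles.

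The division into two stages is Pazgal's, as is the idea of using trembles to keep players away from their *MI* actions until the alternatives look worse. Our first lemma is a drift estimate in the tradition of Foster [1953]. A ledger resembles the balls-into-bins process of Peres, Talwar and Wieder [2010], and Los, Sauerwald and Sylvester [2022, Lemma 6.2] prove a similar estimate for a quadratic potential in that setting. We do not rely on these results.

Section 2 gives the model and the two theorems. Section 3 proves convergence, Section 4 proves the counterexample, and Section 5 contains some remarks.

## 2. Model and Results

There are $n\ge 2$ players. Player $i$ has a finite set $A^i$ of $m_i\ge2$ actions and a payoff function $u^i$ on $A=\prod_i A^i$. The *MI* profile $a^*$ satisfies $u^i(a^*)>u^i(a)$ for all $i$ and all $a\ne a^*$. When the player is understood we write $*$ for her action $a^{*i}$.

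Let $a_t$ be the profile played in period $t=1,2,\dots$. *Date* $t$ is the end of period $t$. Given an initial aspiration level $H_0^i$ and a rate $\alpha^i\in(0,1)$, player $i$'s aspiration level and her score for action $b$ are

$$H_t^i=\alpha^iH_{t-1}^i+(1-\alpha^i)\max_{s\le t}u^i(a_s),\qquad U_t^i(b)=\sum_{s\le t:\;a_s^i=b}\bigl(u^i(a_s)-H_t^i\bigr).$$

In period 1 each player chooses uniformly. At date $t\ge1$, player $i$ is *content* if $a_t^i$ maximizes $U_t^i$, and *discontent* otherwise. A content player repeats her action. A discontent player draws uniformly from the maximizers of $U^i_t$ with probability $1-\varepsilon$, and uniformly from $A^i$ with probability $\varepsilon\in(0,1)$. Given the history, the players' draws are independent.

Let $\mu$ be the resulting distribution over paths, and let $G$ be the event that $a_t=a^*$ for all large $t$. Pazgal's theorem asserts that the following always holds.

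> **(C)** For every $\eta>0$ there is an $M$ such that $\mu(G)\ge1-\eta$ whenever $H_0^i>M$ for all $i$.

Define player $i$'s *loss* and *risk ratio* by

$$\ell^i(a)=u^i(a^*)-u^i(a),\qquad \rho^i=\frac{\max\{\ell^i(a):a^i=a^{*i}\}}{\min\{\ell^i(a):a^i\neq a^{*i}\}}.$$

**Theorem 1:** *If every player $i$ satisfies $m_i=2$ or $\varepsilon\rho^i\le1$, then* (C) *holds.*

**Theorem 2:** *For every $\varepsilon\in(0,1)$ and $\rho>1/\varepsilon$ there is a symmetric two-player MI game with $\rho^1=\rho^2=\rho$ in which, for any rates $\alpha^1,\alpha^2$, we have $\mu(G)\to0$ as $\min_iH_0^i\to\infty$. In particular,* (C) *fails.*

Beyond elementary probability we use only Fatou's lemma and Lévy's zero-one law. The latter says that the conditional probability of an event, given the history up to date $t$, converges almost surely to the indicator of that event (Williams [1991], Chapter 14).

## 3. Proof of Theorem 1

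Applying the same increasing affine map to $u^i$ and $H^i_0$ changes neither the play nor $\rho^i$. We may therefore assume that $u^i(a^*)=0$ and that $1\le\ell^i(a)\le D$ for all $i$ and $a\neq a^*$, where $D$ is a constant.

Let $N_t^i(b)$ be the number of periods up to date $t$ in which player $i$ used $b$, and let $R_t^i(b)$ be her total loss in those periods. Then

$$-U_t^i(b)=R_t^i(b)+H_t^i\,N_t^i(b).$$

By a *ledger* $L$ we mean either $N$ or $R$. In each period only the entry of the action played can change. It grows by at most $D$, and by at least 1 if the profile is not $a^*$.

Call $L$ *accurate* at date $t$ if, for every player $i$, every maximizer of $U^i_t$ has an entry within 1 of her smallest entry. Since $0\le R_t^i\le tD$ and $0\le N_t^i\le t$, we have two facts.

**(a)** If $H_t^i>tD$ for all $i$, then every maximizer is a least used action, so $N$ is accurate. Moreover, $H_t^i\ge(\alpha^i)^tH_0^i-D$. Hence high enough initial aspirations ensure $H^i_t>tD$ on every path up to any prescribed date.

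**(b)** If $t\,|H_t^i|\le1$ for all $i$, then $R$ is accurate.

We measure how far the *MI* actions have fallen behind by

$$X_t^i=L_t^i(*)-\min_bL_t^i(b),\qquad X_t=\sum_iX_t^i.$$

Write $E_t$ for expectation given the history up to date $t$. The constants in the next two lemmas do not depend on $H_0$.

**Lemma 1:** *Let $L=N$, or let $L=R$ and assume the hypothesis of Theorem 1. There are a constant $B>0$ and functions $V_t\ge0$ of the history, with $V_0=0$, such that whenever $L$ is accurate at date $t$,*

$$E_t[V_{t+1}-V_t]\le B-X_t.$$

**Proof:** Fix a player, drop her index, and put $x=X^i_t$. It suffices to find $W\ge0$, initially zero, whose expected change is at most $-cx+O(1)$ for some constant $c>0$. Here $O(1)$ is bounded in terms of the game and $\varepsilon$. We then let $V$ be the sum of $W/c$ over the players.

For both choices of $W$ below, the change is $O(1)$ when $x\le1$. So assume $x>1$. Then $t\geq 1$ and, by accuracy, $*$ is not a maximizer.

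*Case 1: $L=N$ or $\varepsilon\rho\le1$.* There are $\delta>0$ and $r\in[1,1/\varepsilon]$ such that a play of $b\ne*$ adds at least $\delta$ to its entry, and a play of $*$ adds at most $r\delta$. Let

$$y(b)=\max\{L(*)-L(b),\,0\},\qquad W=\sum_{b\ne*}y(b)^2 .$$

A play of $b\ne*$ changes $W$ by at most $-2\delta y(b)+O(1)$. A play of $*$ changes it by at most $2r\delta\sum_{b\neq *} y(b)+O(1)$.

Every maximizer $b$ has $y(b)\ge x-1$, so playing a maximizer changes $W$ by at most $-2\delta x+O(1)$. This settles the case of a content player. A uniform draw changes $W$, in expectation, by at most

$$\frac{2\delta(r-1)}{m}\sum_{b\ne*}y(b)+O(1)\le2\delta(r-1)\Bigl(1-\frac1m\Bigr)x+O(1).$$

A discontent player combines these two moves with weights $1-\varepsilon$ and $\varepsilon$. Since $\varepsilon(r-1)\le1-\varepsilon$, her expected change is at most $-2\delta(1-\varepsilon)x/m+O(1)$.

*Case 2: $m=2$.* Let $J=1$ if her last action was $*$, and $J=0$ otherwise. Take $W=x^2+(4D+2)xJ$. The action other than $*$ is her only maximizer. If $J=0$ she repeats it, and $W$ changes by at most $-2x+1$. If $J=1$ she plays $*$ again with probability $\varepsilon/2\le1/2$, so the expected change is at most $2Dx-(2D+1)x+O(1)=-x+O(1)$. ∎

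Call player $i$ *ready* at date $t$ if $L_t^i(b)>L_t^i(*)+1$ for all $b\neq*$. When $L$ is accurate, $*$ is a ready player's only maximizer. Call period $t+1$ *decisive* if all players are ready at date $t$ and $a_{t+1}=a^*$. Put $p=\prod_i(\varepsilon/m_i)$.

**Lemma 2:** *Given $K\geq 0$, fix an integer $T>(K+D+4)\sum_im_i$. Suppose that $a_t\ne a^*$, that $X_t\le K$, and that $L$ is accurate at dates $t,\dots,t+T$ on every continuation. Then, with conditional probability at least $p^T$, one of the next $T$ periods is decisive.*

**Proof:** For $T$ periods, follow the continuation in which *each discontent player chooses an action with the smallest entry among those other than $*$*, with ties broken in a fixed order. Each step has probability at least $p$. A player who is away from $*$ stays away, so $a^*$ is not played, and every play adds at least 1 to its entry.

Fix a player, and let $\lambda$ be her smallest entry at date $t$ among actions other than $*$. Initially $L(*)\le\lambda+K$. She plays $*$ only during an initial run in which she is content, and accuracy gives $L(*)\le\lambda+1$ before each such play. Hence $L(*)\le\lambda+K+D+1$ throughout.

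Consider a date at which she is not ready. Then $L(*)\ge\lambda-1$, so all her entries are at least $\lambda-1$. The action she plays next has an entry of at most $L(*)+1$. This follows from accuracy if she is content, and from her not being ready if she is discontent. That entry therefore lies in

$$[\lambda-1,\;\lambda+K+D+2].$$

Each action can be played at most $K+D+4$ times while its entry is in this interval. So player $i$ fails to be ready at no more than $m_i(K+D+4)$ of the dates $t,\dots,t+T-1$.

By the choice of $T$, all players are ready at one of these dates. Follow the continuation only until then. The next profile is $a^*$ with probability at least $p$, and at most $T$ steps have been used in all. ∎

We now apply the two lemmas to each ledger in turn. Let $\tau\leq\infty$ be the first period in which $a^*$ is played.

**Step 1: With high aspirations, $a^*$ is played with probability at least $1-\eta$.** Take $L=N$ and $K=4B/\eta$, with $T$ as in Lemma 2. Fix an integer $k\ge2T/(\eta p^T)$. By (a), there is an $M$ such that $N$ is accurate on every path up to date $k+T$ whenever all $H^i_0>M$.

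Summing Lemma 1 over $t=0,\dots,k$ gives $\sum_{t=1}^kE[X_t]\le(k+1)B\le2kB$. For $1\le t\le k$, Markov's inequality and Lemma 2 give

$$\mu(\tau>k)\le\mu(X_t>K)+\mu(\tau>t,\;X_t\le K)\le\frac{E[X_t]}K+\frac{\mu(t<\tau\le t+T)}{p^T}.$$

Average over $t$. Each value of $\tau$ lies in at most $T$ of the intervals $(t,t+T]$, so

$$\mu(\tau>k)\le\frac{2B}K+\frac T{kp^T}\le\eta .$$

**Step 2: Once $a^*$ has been played, $G$ occurs almost surely.** Take $L=R$, and condition on a finite history ending at $\tau$. From then on $H_t^i=(\alpha^i)^{t-\tau}H_\tau^i$. By (b), there is a date $t_0\geq\tau$ from which $R$ is accurate on every continuation. A play of $a^*$ leaves $R$ unchanged. So after a decisive period later than $t_0$, all players remain ready and content forever, and $G$ occurs.

Summing Lemma 1 from $t_0$ onward gives $\liminf_tE[X_t]\le B$. By Fatou's lemma, on almost every path there is an integer $K$ with $X_t\le K$ at infinitely many dates. On a path outside $G$, infinitely many such dates also have $a_t\ne a^*$. Indeed, we can move each date back to the latest period in which $a^*$ was not played, and this does not change $X$.

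By Lemma 2, on such a path the conditional probability of $G$ is at least $p^T$ infinitely often, with $T$ determined by $K$. By Lévy's law, it tends to zero on almost every path outside $G$. Hence the paths outside $G$ have probability zero.

The two steps give $\mu(G)=\mu(\tau<\infty)\ge1-\eta$. ∎

## 4. Proof of Theorem 2

Each of two players chooses the stag $*$ or one of $m-1$ hares. A hare pays $-1$. The stag pays $0$ if both choose it, and $-\rho$ to a player who chooses it alone. This is an *MI* game with risk ratio $\rho$, normalized as in Section 3 with $D=\rho$.

Put $\pi=\varepsilon/m$ and $q=\pi(1-\pi)$. As $m\to\infty$ we have $(m-2)\rho q\to\varepsilon\rho>1$, so we may fix $m\ge3$ with

$$(m-2)\rho q>1.$$

For $\varepsilon=0.05$ and $\rho=100$ we can take $m=3$, which is the game in the Introduction. Next fix $\theta>0$ so small that, with $\beta=q(1-e^{-\theta})$,

$$\kappa=\beta-\frac{\theta}{(m-2)\rho}>0 .$$

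Let $d_t$ be the number of discontent players at date $t$, and let $S=\sum_{t\ge1}d_t$. Call a period a *mismatch* if exactly one player chooses the stag. Let $Z_t$ count the mismatches up to date $t$, and let $Z$ be their total number. We show that discontent produces more mismatches than cooperation can tolerate.

**Step 1: Discontent produces mismatches.** If the players choose the stag with probabilities $v$ and $w$, a mismatch has probability $v(1-w)+w(1-v)$. A discontent player chooses the stag with a probability in $[\pi,1-\pi]$. The expression is affine in each variable, so checking endpoints shows that it is at least $\pi$ if $d_t=1$, and at least $2\pi(1-\pi)$ if $d_t=2$. Thus it is always at least $qd_t$, and

$$E_t\bigl[e^{-\theta(Z_{t+1}-Z_t)}\bigr]\le1-\beta d_t\le e^{-\beta d_t}.$$

It follows that $\exp\bigl(\beta\sum_{s=1}^{t-1}d_s-\theta Z_t\bigr)$ has expectation at most 1 for every $t\ge1$. Since $Z$ is finite on $G$, Fatou's lemma gives

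$$E\bigl[\mathbf 1_G\,e^{\beta S-\theta Z}\bigr]\le1.\tag{1}$$

In particular, $S$ is finite almost surely on $G$.

**Step 2: High aspirations produce discontent.** We use the following counting fact here and in Step 3.

> (†) If an action is least used within a set of actions just after it is played, then that play raised the smallest count in the set by one.

Fix $k$, and take initial aspirations so high that $H^i_t>tD$ for both players and all $t\le k$. By (a) and (†), each player is content at no more than $k/m$ of the dates $1,\dots,k$. Therefore

$$S\ge2k(1-1/m)\ge k.\tag{2}$$

Let $F$ be the event that some player chooses only the stag in the first k periods. By (a), the stag is not a maximizer during such a run, so each repetition has probability $\varepsilon/m$. Hence $\mu(F)\le2m^{-k}$.

Outside $F$, each player has received the payoff $-1$ by date $k$, and her aspiration level is positive until then. So $H_t^i>-1$ for all $t$.

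**Step 3: Cooperation tolerates few mismatches.** Consider a path in $G\setminus F$ with $S<\infty$. Let $\nu^i$ be the final count of player $i$'s least used hare. Let $Z^i$ be the number of periods in which she alone chooses the stag.

The score of a hare $h$ is $-(1+H_t^i)N_t^i(h)$, and $1+H_t^i>0$. So she can be content with a hare only if it is her least used hare. By (†), this happens at most $\nu^i$ times. She plays hares at least $(m-1)\nu^i$ times, so she is discontent at least $(m-2)\nu^i$ times.

On the other hand, at all late dates she is content with the stag, so

$$\rho Z^i+H_t^iN_t^i(*)\le(1+H_t^i)\,\nu^i .$$

On $G$ we have $tH_t^i\to0$, and letting $t\to\infty$ gives $\rho Z^i\le\nu^i$. Summing over the two players,

$$(m-2)\rho Z\le S.\tag{3}$$

By (2) and (3), we have $\beta S-\theta Z\ge\kappa S\ge\kappa k$ almost surely on $G\setminus F$. Now (1) yields

$$\mu(G)\le e^{-\kappa k}+2m^{-k}.$$

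For each $k$ this holds for all sufficiently high initial aspirations. Hence $\mu(G)\to0$. ∎

## 5. Concluding Remarks

1. Fix $\varepsilon$ and $\rho$. By the two theorems, (C) holds in all *MI* games with risk ratios at most $\rho$ if and only if $\varepsilon\rho\le1$. The condition is not necessary game by game, as games with two actions per player show. We do not characterize the individual games in which (C) holds.

2. Step 1 of Section 3 uses no assumption on the *MI* game or on $\varepsilon$. Sufficiently ambitious players therefore find the *MI* profile with high probability even in the counterexample. What fails there is their ability to stay at it.

3. Theorem 1 covers the three explicitly specified games that Pazgal [1995] simulates, under the tremble studied here. The two by two game and the seven-player stag hunt have two actions per player. The five-player game has risk ratio $24/10$, so it is covered for all $\varepsilon\le5/12$, including the simulated value $0.05$.

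## References

Chasparis, G.C., A. Arapostathis and J.S. Shamma (2013): "Aspiration Learning in Coordination Games," *SIAM Journal on Control and Optimization*, **51**, 465-490. arXiv:1110.4412.

Foster, F.G. (1953): "On the Stochastic Matrices Associated with Certain Queuing Processes," *Annals of Mathematical Statistics*, **24**, 355-360.

Gilboa, I. and D. Schmeidler (1996): "Case-Based Optimization," *Games and Economic Behavior*, **15**, 1-26.

Karandikar, R., D. Mookherjee, D. Ray and F. Vega-Redondo (1998): "Evolving Aspirations and Cooperation," *Journal of Economic Theory*, **80**, 292-331.

Kim, Y. (1999): "Satisficing and Optimality in 2×2 Common Interest Games," *Economic Theory*, **13**, 365-375.

Los, D., T. Sauerwald and J. Sylvester (2022): "Balanced Allocations: Caching and Packing, Twinning and Thinning," *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. Full version: arXiv:2110.10759.

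Pazgal, A. (1995): "Satisficing Leads to Cooperation in Mutual Interests Games," *Mimeo*, Northwestern University, May 1995.

Pazgal, A. (1997): "Satisficing Leads to Cooperation in Mutual Interests Games," *International Journal of Game Theory*, **26**, 439-453.

Peres, Y., K. Talwar and U. Wieder (2010): "The (1+β)-Choice Process and Weighted Balls-into-Bins," *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Simon, H.A. (1955): "A Behavioral Model of Rational Choice," *Quarterly Journal of Economics*, **69**, 99-118.

Williams, D. (1991): *Probability with Martingales*, Cambridge, Cambridge University Press.
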